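# A Short Proof of the Relaxation Theorem for Optimal Nash Equilibria in Multiplayer Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The CRM algorithm of Zhang, An, and Subrahmanian finds an optimal Nash Equilibrium (NE) by solving a mixed-integer bilinear program. Its main guarantee is that linear relations between correlation plans define a space lying strictly between the bilinear solution space and its McCormick relaxation. We give a short, self-contained proof by treating the plans as distributions of random joint actions. The inclusions hold for every binary collection in every finite game with at least three players. They are strict exactly when at least two players have more than one action, a necessary condition that the original statement leaves implicit. The correctness of CRM follows in a few lines. We also recover the $O(n\log n)$ bound on its number of plans in $n$-player games, and explain why this number is not minimum for $n\ge4$: by a known argument from message passing, the minimum is $3n-6$.

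## 1 Introduction

A game can have many Nash equilibria [1], and applications often call for the best one under an objective such as social welfare. For two players, this selection problem has a mixed-integer linear formulation [2]. For more players, expected payoffs contain products of probabilities. Solvers split these products into bilinear terms and relax each term to linear inequalities [3].

This relaxation admits many spurious solutions. Zhang, An, and Subrahmanian [4] remove some of them by requiring the auxiliary variables to form probability distributions with consistent marginals. Their central result [4, Theorem 2] is
$$\mathcal M\subsetneq\mathcal T\subsetneq\mathcal R,$$
where $\mathcal M$ is the bilinear solution space, $\mathcal T$ is their relaxation, and $\mathcal R$ is the standard one. The first inclusion makes their algorithm CRM correct, and the second shows that its constraints tighten the relaxation. Their proof checks each family of constraints separately, by induction, summation, or contradiction.

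We prove the theorem in four short steps:

1. Independent play gives $\mathcal M\subseteq\mathcal T$.
2. Two events divide a probability space into four parts, which gives $\mathcal T\subseteq\mathcal R$.
3. A shared coin gives $\mathcal M\ne\mathcal T$.
4. Replacing products with minima gives $\mathcal T\ne\mathcal R$.

Each step applies directly to an arbitrary binary collection, and none assumes a result of [4]. The probabilistic facts are classical, and Section 4 credits them. Our contribution is the short complete proof, together with the exact condition for strictness. We also prove Theorems 1 and 3 of [4] and correct the minimality claim in its Theorem 4.

## 2 Preliminaries

Let $G=(N,A,u)$ be a normal-form game with $N=\{1,\dots,n\}$ and $n\ge3$. Player $i$ has a finite nonempty action set $A_i$ and a payoff function $u_i$ on $A=\times_{j\in N}A_j$. The smallest and largest payoffs in the game are $U_{min}$ and $U_{max}$.

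For $S\subseteq N$, write $A_S=\times_{i\in S}A_i$. The restriction of $a_S\in A_S$ to $S'\subseteq S$ is $a_S(S')$. We identify $i$ with $\{i\}$ and write $-i=N\setminus\{i\}$.

A mixed strategy $x_i$ is a distribution on $A_i$. Under independent play, $u_i(x)$ is the expected payoff of player $i$, and $u_i(a_i,x_{-i})$ is her expected payoff from action $a_i$. A strategy profile is an NE if every action played with positive probability maximizes $u_i(\cdot,x_{-i})$. An NE is *optimal* if it maximizes a given function $g$ of the strategy profile among all NEs.

## 3 Relaxing the Program for Optimal Nash Equilibria

We recall the framework of [4], compare the three spaces, and then count correlation plans.

### 3.1 The Transformation Framework

**Definition 1.** *A **binary collection** $\mathcal N$ is a family of proper subsets of $N$, each of size at least two, that contains $-i$ for every player $i$. Each $S\in\mathcal N$ comes with a partition into two **children** $S_l$ and $S_r$, each a singleton or a member of $\mathcal N$.*

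A *point* $x$ consists of a mixed strategy $x_i$ for each player and a function $x_S:A_S\to[0,1]$ for each $S\in\mathcal N$. For $S\in\mathcal N$ and $a_S\in A_S$, abbreviate
$$z=x_S(a_S),\qquad p=x_{S_l}(a_S(S_l)),\qquad q=x_{S_r}(a_S(S_r)).$$
The space $\mathcal M$ consists of the points at which every such triple satisfies
$$z=pq. \tag{1}$$
The space $\mathcal R$ consists of the points at which every such triple satisfies the McCormick inequalities
$$\max\{0,p+q-1\}\le z\le\min\{p,q\}. \tag{2}$$

### 3.2 Correlation Plans as Marginal Distributions

The space $\mathcal T$ consists of the points at which each $x_S$, for $S\in\mathcal N$, is a probability distribution (a *correlation plan*) with the following marginals:
$$\sum_{a_S:\ a_S(S')=a_{S'}}x_S(a_S)=x_{S'}(a_{S'})\qquad\forall a_{S'}\in A_{S'}, \tag{3}$$
whenever $S'$ is a child of $S$ or a single player in $S$. These are constraints (2), (11), and (12) of [4].

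**Example 1.** *Suppose that three players each mix uniformly over two actions, and give every pair of players the table*
$$\begin{pmatrix}s&t\\ t&s\end{pmatrix},\qquad s,t\in[0,1].$$
*The point is in $\mathcal R$ when $s,t\le1/2$, in $\mathcal T$ when $s+t=1/2$, and in $\mathcal M$ when $s=t=1/4$. The three spaces appear as a square, one of its diagonals, and its center.*

The same strict nesting holds in general. (Proofs for this subsection are in Appendix A.)

**Theorem 1.** *For every binary collection, $\mathcal M\subseteq\mathcal T\subseteq\mathcal R$. Both inclusions are strict if at least two players have more than one action.*

This is Theorem 2 of [4] for every game in which it holds. In all remaining games the three spaces coincide, as Appendix B shows.

CRM solves the following program, where the constraints range over $i\in N$ and $a_i\in A_i$:
$$\max\ g(x)\quad\text{s.t.}\quad x\in\mathcal M\cap\mathcal T, \tag{4a}$$
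$$w_i(a_i)=\sum_{a_{-i}\in A_{-i}}u_i(a_i,a_{-i})\,x_{-i}(a_{-i}), \tag{4b}$$
$$x_i(a_i)\le1-b_i(a_i),\qquad 0\le v_i-w_i(a_i)\le b_i(a_i)(U_{max}-U_{min}), \tag{4c}$$
$$b_i(a_i)\in\{0,1\},\qquad v_i,\ w_i(a_i)\in[U_{min},U_{max}]. \tag{4d}$$
The next statement combines Theorems 1 and 3 of [4].

**Theorem 2.** *For every binary collection, with or without the requirement $x\in\mathcal T$, the strategy profiles of feasible solutions of Program (4) are exactly the NEs. Hence those of its optimal solutions are exactly the optimal NEs.*

### 3.3 Minimum Binary Collections

The collection $\underline{\mathcal N}$ used by CRM [4, Algorithm 1] starts from a full binary tree of height $\lceil\log_2(n-1)\rceil$ with leaves $1,\dots,n-1$. Each node is identified with the set of leaves below it. For each $i<n$, a copy of the tree is made with $i$ renamed $n$. Then $\underline{\mathcal N}$ consists of the internal nodes of these $n$ trees.

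Theorem 4 of [4] says that $\underline{\mathcal N}$ is a binary collection of size $O(n\log n)$ and describes this size as minimum. The upper bound is correct, but minimality fails, even up to a constant factor. (The proof is in Appendix C.)

**Theorem 3.** *(i) $\underline{\mathcal N}$ is a binary collection, and*
$$(n-1)\log_2(n-1)\le|\underline{\mathcal N}|-(n-2)\le(n-1)\lceil\log_2(n-1)\rceil.$$
*(ii) The minimum size of a binary collection is $3n-6$, which is less than $|\underline{\mathcal N}|$ for $n\ge4$.*

The value $3n-6$ and the argument for it are due to He, Cai, and Zhou [5], who work with circuits.

## 4 Related Work

The equilibrium constraints come from Sandholm, Gilpin, and Conitzer [2], and multiplayer versions appear in [6, 7]. The only earlier proof of the whole relaxation theorem that we know is in [4, Appendix B]. It obtains normalization by induction, verifies the two kinds of marginal constraints by separate summations, and derives the lower McCormick bound by contradiction. Our proof needs none of these calculations. We develop a remark made in [4], that its constraints are the marginalization identities of independent distributions. Our separating points also have precursors there: a correlated table and an assignment at the upper McCormick bound, each given for one pair of players. We specify every coordinate, so no extension to the rest of $\mathcal N$ remains to be checked.

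In integer programming, the fact that marginal equations imply the McCormick inequalities is known from compact linearization [8, 9]. Mallach [9, Theorem 5] proves it by bounding the other entries in a row sum, and discusses strictness in [9, Section 4.2]. We use instead the Boole–Fréchet bounds on the intersection of two events [10]. Their connection to McCormick's inequalities is also known; see the set-based proofs in [11, 12]. That the marginals of a joint distribution satisfy local consistency constraints is standard in graphical models [13].

Binary collections describe ways to compute all products that omit one of $n$ factors. The size and depth of such computations are studied in [5, 14].

## 5 Limitations

As in [4], the three spaces are compared without the equilibrium constraints. The inclusions survive the addition of those constraints, but strictness does not promise a better objective bound in every game.

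Theorem 3 counts plans, and fewer plans need not mean fewer bilinear terms. With seven players and two actions each, the minimum collection in Appendix C has 15 plans and 568 terms, while [4] reports 21 plans and 564 terms. We make no claim about running time.

## 6 Conclusion

Viewing correlation plans as distributions of random joint actions reduces the relaxation theorem behind CRM to four elementary steps. The argument covers every binary collection and gives strict inclusions whenever two players have a choice of action.

# Appendix

## A Proofs

**Theorem 1.** *For every binary collection, $\mathcal M\subseteq\mathcal T\subseteq\mathcal R$. Both inclusions are strict if at least two players have more than one action.*

*Proof.* A random joint action $\alpha\in A$ *induces* the point in which each $x_S$ is the distribution of $\alpha(S)$. Every induced point is in $\mathcal T$, because restricting $\alpha(S)$ to $S'\subseteq S$ gives $\alpha(S')$.

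**(i) $\mathcal M\subseteq\mathcal T$.** Let $x\in\mathcal M$. Children partition their parent, so expanding Eq.(1) down to singletons gives
$$x_S(a_S)=\prod_{i\in S}x_i(a_S(i)). \tag{5}$$
Thus $x$ is induced by independent play of $x_1,\dots,x_n$.

**(ii) $\mathcal T\subseteq\mathcal R$.** Let $x\in\mathcal T$, and fix $S\in\mathcal N$ and $a_S\in A_S$. Draw a joint action from $x_S$, and let $E$ and $F$ be the events that it agrees with $a_S$ on $S_l$ and on $S_r$, respectively. Then $\Pr(E\cap F)=z$, and Eq.(3) gives $\Pr(E)=p$ and $\Pr(F)=q$. The probabilities that both events, only $E$, only $F$, and neither event occur are
$$z,\qquad p-z,\qquad q-z,\qquad 1-p-q+z.$$
Their nonnegativity is exactly Eq.(2).

For strictness, relabel so that players 1 and 2 each have more than one action. Since $n\ge3$, both belong to $B=-n\in\mathcal N$.

**(iii) $\mathcal M\ne\mathcal T$.** Let a fair coin choose between two joint actions $a,a'\in A$ that differ exactly at players 1 and 2. The induced point is in $\mathcal T$. It has $x_B(a(B))=1/2$, whereas Eq.(5) would give $1/4$.

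**(iv) $\mathcal T\ne\mathcal R$.** Make every $x_i$ uniform, and give every $x_S$ the constant value $\min_{i\in S}1/|A_i|$. Each triple has $z=\min\{p,q\}$ with $p,q\in[0,1]$, so Eq.(2) holds. But $x_B$ has total mass $\prod_{i\in B}|A_i|\big/\max_{i\in B}|A_i|\ge2$, so it is not a distribution. □

**Theorem 2.** *For every binary collection, with or without the requirement $x\in\mathcal T$, the strategy profiles of feasible solutions of Program (4) are exactly the NEs. Hence those of its optimal solutions are exactly the optimal NEs.*

*Proof.* By Theorem 1, $\mathcal M\cap\mathcal T=\mathcal M$. In a feasible solution, Eqs.(4b) and (5) give $w_i(a_i)=u_i(a_i,x_{-i})$. By Eq.(4c), no action earns more than $v_i$, and every played action has $b_i(a_i)=0$ and earns exactly $v_i$. So the profile is an NE, and $v_i=u_i(x)$.

Conversely, extend an NE to a point of $\mathcal M$ by Eq.(5). Set $v_i=u_i(x)$ and $w_i(a_i)=u_i(a_i,x_{-i})$, and set $b_i(a_i)=1$ exactly for unplayed actions. All expected payoffs lie in $[U_{min},U_{max}]$, and $v_i-w_i(a_i)$ is nonnegative and vanishes on played actions. Hence Eqs.(4b)–(4d) hold. □

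## B The Necessity of Two Players with a Choice

Suppose that at most one player has more than one action, and let $x\in\mathcal R$. If $p=1$ or $q=1$, then Eq.(2) forces $z=pq$. Working upward from the singletons, every member of $\mathcal N$ consisting of one-action players therefore has its only variable equal to 1. Each $S\in\mathcal N$ has a child consisting of such players, so every triple has $p=1$ or $q=1$. Thus $\mathcal R\subseteq\mathcal M$, and Theorem 1 gives $\mathcal M=\mathcal T=\mathcal R$.

## C Binary Trees and the Proof of Theorem 3

*Proof of (i).* The roots of the $n$ trees are the sets $-i$, and each internal node is partitioned by its children in a tree containing it. So $\underline{\mathcal N}$ is a binary collection.

Its members are the $n-2$ internal nodes $S$ of the first tree and the sets $(S\setminus\{i\})\cup\{n\}$ with $i\in S$. These are all distinct. Indeed, if $S\setminus\{i\}=S'\setminus\{j\}$, then $S$ and $S'$ meet and have equal size. Nodes that meet are nested, so $S=S'$ and $i=j$. Writing $d_i$ for the depth of leaf $i$, we obtain
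$$|\underline{\mathcal N}|-(n-2)=\sum_S|S|=\sum_{i<n}d_i.$$
The height of the tree gives the upper bound. A full binary tree satisfies $\sum_i2^{-d_i}=1$, so the inequality of arithmetic and geometric means gives the lower bound. □

*Proof of (ii), following [5].* For $2\le k\le n-1$, take the prefix $\{1,\dots,k\}$, the suffix $\{k,\dots,n\}$, and the set $-k$. Split $\{k\}$ off the prefix and the suffix, and split $-k$ into $\{1,\dots,k-1\}$ and $\{k+1,\dots,n\}$. Since $-n$ is a prefix and $-1$ is a suffix, this is a binary collection of size $3n-6$.

We prove the lower bound by induction on $n$. For $n=3$, the three sets $-i$ are required. For $n\ge4$, a smallest member of $\mathcal N$ is a pair $\{i,j\}$. Descending from $-j$ toward $i$, we reach a member $Q$ that has $\{i\}$ as a child and does not contain $j$. Delete player $i$ to obtain
$$\mathcal N'=\{S\setminus\{i\}: S\in\mathcal N,\ S\ne-i,\ |S\setminus\{i\}|\ge2\}.$$

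This family consists of proper subsets of $N\setminus\{i\}$ and contains $N\setminus\{i,k\}$ for every $k\ne i$. To split $S'\in\mathcal N'$, choose a smallest $S\in\mathcal N$ with $S\setminus\{i\}=S'$. Neither child of $S$ is $\{i\}$, since the other child would then be a smaller choice. Deleting $i$ from the children therefore partitions $S'$ into two sets, each a singleton or a member of $\mathcal N'$. So $\mathcal N'$ is a binary collection on $n-1$ players.

The three members $-i$, $\{i,j\}$, and $Q$ are distinct. The first two contribute nothing to $\mathcal N'$, and $Q$ contributes nothing beyond its child $Q\setminus\{i\}$. Hence $|\mathcal N|\ge|\mathcal N'|+3\ge3n-6$.

Finally, $(n-1)\log_2(n-1)>2n-4$ for $n\ge4$, because $3\log_23>4$ and $\log_2(n-1)\ge2$ for $n\ge5$. Part (i) then gives $|\underline{\mathcal N}|>3n-6$. □
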